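# MINIMAX ESTIMATION OF CONDITIONAL EXPECTED SHORTFALL GIVEN NON-CONSECUTIVE LAGS OF A MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of conditional Value at Risk and expected shortfall given $n$ lagged returns converge at an $n$-dimensional rate. We study how far this can be improved when returns are bounded and form a stationary Markov chain of known order $k$, with a $\beta$-Hölder transition density bounded away from zero. After removing the lags screened off by the Markov property, let $d$ be the largest number of lags in a window of $k+1$ consecutive dates. The pointwise minimax rate from $T$ observations is $T^{-\beta/(2\beta+d)}$ up to a power of $\log T$. The logarithm is unavoidable if and only if two windows, with $d$ lags each and none in common, share more than $4\beta+2d$ dates. We find its exact power when at most two windows with $d$ lags can be chosen without a common lag, which covers every pair of lags. With more lags and high orders the power can be arbitrarily large.

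*Key words:* Minimax Rate, Markov Chain, Lagged Returns, Conditional VaR, Conditional Expected Shortfall.

*JEL Classification:* C14, C22, G32.

## 1 Introduction

A risk manager who adapts Value at Risk (VaR) and expected shortfall (ES) to market conditions must choose which past returns to condition on. Yesterday's return may be combined with the returns of a week and a month ago. Scaillet (2004) allows for such choices: his kernel estimators use arbitrary lags $\tau_1<\dots<\tau_n$ of a strongly mixing process. Each lag adds a dimension, and his central limit theorems hold at rates slower than $T^{-2/(4+n)}$. The refinements of Cai and Wang (2008) and Kato (2012) also smooth in all conditioning variables at once.

We ask what can be gained when the returns form a Markov chain of order $k$, with otherwise unspecified smooth dynamics. With gaps between the lags, the conditional ES generally still depends on all of them. We show that the exponent of the best rate nevertheless depends on the lags only through the number $d$ that fit in one window of $k+1$ dates. If the lags are more than $k$ apart, the exponent is that of a one-dimensional problem, whatever $n$ and $k$.

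Our main finding concerns the exact order. Two windows can interact through the dates that they share and on which we do not condition. For windows with $d$ different lags each, this interaction costs nothing up to $4\beta+2d$ shared dates. Beyond that threshold every estimator loses a power of $\log T$.

The closest results known to us are of two kinds. Chen, Yang and Hafner (2004) use intermediate observations to improve multistep kernel prediction, with a gain in the constant. Bos and Schmidt-Hieber (2024) and Vandermeulen, Tai and Aragam (2024) estimate factorized densities in integrated loss, at rates governed by the number of variables in a factor. That number is $k+1$ here, and it always exceeds $d$.

Several of our tools are borrowed. Summing over a sparse set of resolutions goes back to Smolyak (1963); see Neumann (2000) for its statistical use. Our bias correction follows the multilinear approach to nonlinear functionals of Bickel and Ritov (1988) and Kerkyacharian and Picard (1996). Priors with random signs on small cells are used by Birgé and Massart (1995) and Robins et al. (2009), and are localized by Kennedy et al. (2024). In that literature, crossing a dimension threshold changes the exponent of the rate. Here it only creates a logarithm, because a sample path also shows the interacting windows together.

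Section 2 sets out the model. Section 3 defines the estimators and states the bounds. Section 4 works out examples, and Section 5 says what remains open. All proofs are in the Appendix.

## 2 Framework

We observe $Y_1,\dots,Y_T$ from a stationary process, rescaled to take values in $[0,1]$. Fix lags $S=\{\tau_1<\dots<\tau_n\}$ with $\tau_1\ge1$, and put $Z_t=(Y_{t-i})_{i\in S}$. Fix also $\zeta=(\zeta_i)_{i\in S}\in(0,1)^n$ and a loss probability $p\in(0,1)$. If $F$ is the c.d.f. of $Y_t$ given $Z_t=\zeta$, the conditional VaR is $-Q$ and the conditional ES is $m$, where

$$Q=\int_0^1 1\{F(\xi)<p\}\,d\xi,\qquad m=-\frac1p\int_0^1(p-F(\xi))_+\,d\xi. \tag{1}$$

For $\beta>0$, the norm $\|h\|_\beta$ is the largest of the sup norms of the derivatives of $h$ of orders $0,\dots,\lceil\beta\rceil-1$ and of the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order.

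**Assumption 1 (process)** *The process is a stationary Markov chain of order $k$. The density $g(y_0,\dots,y_k)$ of $Y_t=y_0$ given $Y_{t-1}=y_1,\dots,Y_{t-k}=y_k$ satisfies $\|g\|_\beta\le L$ and $g\ge1/L$. The constants $k\ge1$, $\beta>0$ and $L>1$ are known.*

**Assumption 2 (lags)** *If $S$ contains $k$ consecutive integers, they are its $k$ largest elements.*

Assumption 2 loses no generality. By the Markov property, lags beyond the first such run can be deleted without changing $F$.

Let $K=\tau_n+k$. We call $0,\dots,K$ *positions*, and those outside $S$ *free*. The *windows* are the sets $W_a=\{a,\dots,a+k\}$, $0\le a\le\tau_n$. Put

$$d=\max_a|S\cap W_a|,\qquad\gamma=2\beta+d.$$

Assumption 2 gives $d\le k$. A window is *full* if it contains $d$ lags. Windows are *separated* if no lag belongs to two of them. We define

- $\nu$, the largest size of a family of separated full windows;
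- $s$, the largest number of positions shared by two separated full windows, with $s=0$ if $\nu=1$.

In an ordered family of separated full windows, only neighbours can overlap. Otherwise one window would be covered by two others and would share their lags.

Let $\pi$ be the stationary density of $X_t=(Y_{t-1},\dots,Y_{t-k})$. For given $\xi\in[0,1]$, consider the multilinear form

$$M[\pi;g_0,\dots,g_{\tau_n}](z)=\int1\{y_0\le\xi\}\,\pi(y_{\tau_n+1},\dots,y_K)\prod_{a=0}^{\tau_n}g_a(y_{W_a})\prod_{i\text{ free}}dy_i, \tag{2}$$

in which $y_S=z$. With $\phi(\xi)=M[\pi;g,\dots,g](\zeta)$, we have $F(\xi)=\phi(\xi)/\phi(1)$.

## 3 Estimators of conditional VaR and ES

### 3.1 Definition

Given an estimator $\hat\phi$, we truncate $\hat\phi(\xi)/\max\{\hat\phi(1),L^{-K-1}\}$ to $[0,1]$ and insert the result $\hat F$ in (1). We give two choices of $\hat\phi$.

Consider orthogonal projections on piecewise polynomials over dyadic cells of side $2^{-l}$, $l\ge0$. The *increment* at level $l$ is the projection at level $l$ minus the projection at level $l-1$, the latter being zero for $l=0$.

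- On $[0,1]^{k+1}$, let $\Delta_l$ be the increment for degree $\lceil\beta\rceil$ in each variable.
- On $[0,1]^n$, for $j=(j_i)_{i\in S}$, let $D_j$ be the tensor product of the univariate increments of levels $j_i$ for degree $(k+1)\lceil\beta\rceil$.

The same letters denote the kernels of these operators.

Let $x=(x_a)$ give a level to each window, and write $|x|$ and $|j|$ for the sums of the levels. The pair $(x,j)$ is *admissible* if $j_i\le\max\{x_a:i\in W_a\}$ for every $i\in S$. Its *defect* is $\delta=d|x|-|j|$. For a finite set $\Gamma$ of indices $j$, define the kernel estimator

$$\tilde\phi_\Gamma(\xi)=\frac1{T-\tau_n}\sum_{t=\tau_n+1}^T1\{Y_t\le\xi\}\sum_{j\in\Gamma}D_j(\zeta,Z_t).$$

**The sparse estimator.** Define $J$ by $2^{\gamma J}=T(\log T)^{\nu-1}$. Let $\Gamma$ consist of the $j$ that occur in an admissible pair with $|x|\le J+\delta/(2d)$, and take $\hat\phi=\tilde\phi_\Gamma$.

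**The corrected estimator.** Now define $J$ by $2^{\gamma J}=T$. For a small constant $\eta>0$, put

$$\rho(j)=\max_{i\in S}\operatorname{dist}(j_i,\{0,J/2,J\}),\qquad\Gamma=\{j:|j|\le dJ-\eta\rho(j)\}.$$

An admissible pair is *critical* if $j\notin\Gamma$ and $|x|\le J+\eta\rho(j)$.

Cut the sample into $\tau_n+2$ consecutive parts of nearly equal length. Let $\hat g$ be a pilot estimator computed from one part, which satisfies Assumption 1, and let $\hat\pi$ be its stationary density. A crude histogram fit suffices; it is specified in the proof of Lemma 2. Assign the other parts to the windows. For $w\in[0,1]^{k+1}$, put

$$\hat g_{a,l}(w)=\Delta_l\hat g(w)+\operatorname*{ave}_t\frac{\Delta_l(w,(Y_t,X_t))-\int\Delta_l(w,(y,X_t))\,\hat g(y,X_t)\,dy}{\hat\pi(X_t)},$$

where the average is over the vectors $(Y_t,X_t)$ lying in part $a$. Finally, set

$$\hat\phi_x=M[\hat\pi;\hat g_{0,x_0},\dots,\hat g_{\tau_n,x_{\tau_n}}],\qquad\hat\phi(\xi)=\tilde\phi_\Gamma(\xi)+\sum_{(x,j)\text{ critical}}D_j\hat\phi_x(\zeta).$$

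### 3.2 Minimax rates

The *risk* of an estimator is its largest mean absolute error over the chains satisfying Assumption 1. Let $R_T$ be the infimum of the risk over all estimators. Every statement below holds for conditional VaR and for conditional ES separately, and for all large $T$. Positive constants $c$ and $C$ depend only on $k,\beta,L,S,\zeta,p$.

**Proposition 1** *Under Assumptions 1 and 2:*

*(a) The sparse estimator has risk at most $CT^{-\beta/\gamma}(\log T)^{(\nu-1)(\beta+d)/\gamma}$.*

*(b) If $s\le2\gamma$, then for a suitable constant $\eta$ the corrected estimator has risk at most $CT^{-\beta/\gamma}$.*

**Proposition 2** *Under Assumptions 1 and 2:*

*(a) $R_T\ge cT^{-\beta/\gamma}$.*

*(b) Suppose that there are $\mu\ge2$ separated full windows, each sharing more than $\mu\gamma$ positions with the next. Then*

$$R_T\ge c\,(T\log T)^{-\beta/\gamma}(\log T)^{\mu/2}.$$

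Taking $\mu=2$ and noting that $1-\beta/\gamma=(\beta+d)/\gamma$, we obtain the following.

**Corollary** *Under Assumptions 1 and 2, $R_T\asymp T^{-\beta/(2\beta+d)}$ if and only if $s\le4\beta+2d$. If $s>4\beta+2d$ and $\nu=2$, then*

$$R_T\asymp T^{-\beta/(2\beta+d)}(\log T)^{(\beta+d)/(2\beta+d)}.$$

## 4 Illustration

For two lags at distance $\ell=\tau_2-\tau_1$ and $k\ge2$, the answer is complete. If $\ell\le k$, then $d=2$ and $s=0$. Otherwise $d=1$, $\nu=2$ and $s=(2k+1-\ell)_+$. Hence

$$R_T\asymp\begin{cases}T^{-\beta/(2\beta+2)},&\ell\le k,\\ T^{-\beta/(2\beta+1)}(\log T)^{(\beta+1)/(2\beta+1)},&k<\ell<2k-4\beta-1,\\ T^{-\beta/(2\beta+1)},&\text{otherwise.}\end{cases}$$

The value $\beta=2$ corresponds to the two derivatives used by Scaillet (2004). Since $s\le k+1-d$, there is then no logarithm for any lags as long as $k\le10$. Table 1 compares some cases with the usual kernel rate.

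**Table 1: Rates for $\beta=2$**

| $k$ | lags | $d$ | $\nu$ | $s$ | $T^{-2/(4+n)}$ | order of $R_T$ |
|---|---|---|---|---|---|---|
| 2 | 1, 2 | 2 | 1 | 0 | $T^{-1/3}$ | $T^{-1/3}$ |
| 5 | 1, 5, 22 | 2 | 1 | 0 | $T^{-2/7}$ | $T^{-1/3}$ |
| 4 | 1, 6, 11, 16 | 1 | 4 | 4 | $T^{-1/4}$ | $T^{-2/5}$ |
| 11 | 1, 12 | 2 | 1 | 0 | $T^{-1/3}$ | $T^{-1/3}$ |
| 11 | 1, 13 | 1 | 2 | 11 | $T^{-1/3}$ | $T^{-2/5}(\log T)^{3/5}$ |
| 11 | 1, 14 | 1 | 2 | 10 | $T^{-1/3}$ | $T^{-2/5}$ |

Keep $\beta=2$ and take $n\ge2$ lags spaced $k+1$ apart, so that $d=1$ and $\nu=n$. With $o=\lfloor k/(n-1)\rfloor$, the windows starting at $\tau_r-(r-1)o$ are full and separated, and neighbours share $o$ positions. If $o>5n$, then

$$c(\log T)^{n/2-2/5}\le T^{2/5}R_T\le C(\log T)^{3(n-1)/5}.$$

Thus no single power of the logarithm serves for all orders and lags.

## 5 Concluding remarks

For smooth Markov dynamics, the way in which lags cluster determines the minimax exponent, and the overlap of windows decides whether a logarithm is lost. We have not determined the exact power of that logarithm when both $s>4\beta+2d$ and $\nu\ge3$; the propositions only bracket it. Unbounded returns, unknown order or smoothness, and limit distributions are not treated.

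## APPENDIX

### Preliminaries

Norms refer to Lebesgue measure. Since $\pi$ is an average of products of $k$ transition densities, $L^{-k}\le\pi\le L^k$ and $\|\pi\|_\beta\le C$.

The $k$-step transition density of $X_t$ is at least $L^{-k}$, so the uniform mixing coefficients $\varphi$ decay geometrically. Correlations are bounded by $2\varphi^{1/2}$ (Ibragimov's inequality; see Doukhan (1994)). Hence, for a function $h$ of at most $K+1$ consecutive observations and an average over at least $cT$ consecutive dates,

$$\operatorname{Var}(\operatorname{ave}h)\le C\|h\|_2^2/T. \tag{3}$$

By Taylor's formula, $\|\Delta_lh\|_\infty\le C2^{-\beta l}\|h\|_\beta$ and $h=\sum_l\Delta_lh$ uniformly. By scaling,

$$|\Delta_l(w,w')|\le C\prod_i\Lambda_l(w_i-w_i'),\qquad\Lambda_l(u)=2^l1\{|u|\le2^{1-l}\}. \tag{4}$$

The functions $D_j(\zeta,\cdot)$ are orthogonal, with $\|D_j(\zeta,\cdot)\|_1\le C$ and $\|D_j(\zeta,\cdot)\|_2^2\le C2^{|j|}$.

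Put $\phi_x=M[\pi;\Delta_{x_0}g,\dots,\Delta_{x_{\tau_n}}g]$. A lag $i$ lies in at most $k+1$ windows. As a function of $z_i$, $\phi_x$ is therefore piecewise polynomial of degree at most $(k+1)\lceil\beta\rceil$ at level $\max\{x_a:i\in W_a\}$. Thus $D_j\phi_x=0$ unless $(x,j)$ is admissible, and

$$\phi(\xi)=\sum_{(x,j)\text{ admissible}}D_j\phi_x(\zeta),\qquad|D_j\phi_x(\zeta)|\le C2^{-\beta|x|}. \tag{5}$$

The series converges absolutely. Its part with $j\in\Gamma$ equals $E\tilde\phi_\Gamma(\xi)$, and (3) gives

$$\operatorname{Var}\tilde\phi_\Gamma(\xi)\le CT^{-1}\sum_{j\in\Gamma}2^{|j|}. \tag{6}$$

For Proposition 1 it suffices to bound the root mean square error of $\hat\phi(\xi)$ by the stated rate $r_T$, uniformly in $\xi$. The same bound then holds for $\hat F(\xi)$, and for $\hat m$ by (1). Since $|F(\xi)-p|\ge c|\xi-Q|$, Chebyshev's inequality also gives

$$E|\hat Q-Q|\le\int\min\{1,Cr_T^2/(\xi-Q)^2\}\,d\xi\le Cr_T.$$

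**Lemma 1** *Let $(x,j)$ be admissible. Assign each lag $i$ to a window $a(i)$ that contains it and has the largest level among such windows. Let $A$ be the set of windows receiving $d$ lags. These windows are full and separated, and*

$$x_a\le\delta\quad(a\notin A),\qquad0\le x_{a(i)}-j_i\le\delta\quad(i\in S).$$

*There are at most $C(1+\delta)^C(1+l)^{\nu-1}$ admissible pairs with defect $\delta$ and $|x|=l$. There are at most $C(1+\delta)^C$ with defect $\delta$ and a given $j$.*

*Proof.* If window $a$ receives $n_a\le d$ lags, then

$$\delta=\sum_a(d-n_a)x_a+\sum_i(x_{a(i)}-j_i).$$

All terms are nonnegative, which gives the inequalities. A window in $A$ receives every lag that it contains, so these windows are separated and $|A|\le\nu$.

For the counts, fix one of the finitely many assignments. The levels outside $A$ and the differences $x_{a(i)}-j_i$ have at most $1+\delta$ values each. The levels in $A$ then have a prescribed sum in the first count, and are determined by $j$ in the second. ∎

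### Proof of Proposition 1(a)

By (5) and Lemma 1, the absolute bias is at most

$$C\sum_{\delta\ge0}\ \sum_{l>J+\delta/(2d)}(1+\delta)^C(1+l)^{\nu-1}2^{-\beta l}\le CJ^{\nu-1}2^{-\beta J}.$$

By (6), the variance is at most

$$\frac CT\sum_{\delta\ge0}\ \sum_{l\le J+\delta/(2d)}(1+\delta)^C(1+l)^{\nu-1}2^{dl-\delta}\le\frac CTJ^{\nu-1}2^{dJ}.$$

The choice of $J$ gives the result. ∎

### Proof of Proposition 1(b)

Here $T=2^{\gamma J}$. For a set $I$ of windows, write $x_I=\sum_{a\in I}x_a$ and

$$\Sigma_I=\sum_{i\text{ free}}\Big(\sum_{a\in I:\,i\in W_a}x_a-\max_{a\in I:\,i\in W_a}x_a\Big),$$

an empty maximum being zero.

**Lemma 2** *Uniformly in $x$, $z$ and $\xi$,*

$$E(\hat\phi_x(z)-\phi_x(z))^2\le C2^{-2\beta|x|}\Big(T^{-c}+\sum_{I\ne\emptyset}2^{\gamma(x_I-|I|J)+\Sigma_I}\Big).$$

*Proof.* The density of the sample is at most $C$ times the product of the densities of its parts, since each junction costs at most a factor $L^{2k}$. We may therefore treat the parts as independent.

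*The pilot.* Form the histogram of $(Y_t,X_t)$ with cells of side $b\asymp T^{-1/(4k+4)}$. Summing (3) over cells shows that its mean squared sup-norm error is at most

$$C\big(b^{2\min(\beta,1)}+b^{-2k-2}/T\big)\le CT^{-c}.$$

The densities $g\pi$ allowed by Assumption 1 contain a finite $1/T$-net for the sup norm. Let $\hat g\hat\pi$ be the member of the net closest to the histogram. Taking marginals and ratios shows that $e=\|\hat g-g\|_\infty+\|\hat\pi-\pi\|_\infty$ satisfies $Ee^2\le CT^{-c}$. From now on we condition on the pilot.

*Bias.* The mean of $\hat g_{a,l}$ is $\Delta_l(g+r)$, with $r=(g-\hat g)(\pi/\hat\pi-1)$. Hölder norms on a cube satisfy

$$\|uv\|_\beta\le C(\|u\|_\infty\|v\|_\beta+\|u\|_\beta\|v\|_\infty)$$

(Hörmander (1976), Appendix A). Hence $\|r\|_\beta\le Ce\le C$. By multilinearity and independence, the bias of $\hat\phi_x(z)$ is at most $Ce2^{-\beta|x|}$ in absolute value.

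*Variance.* The centred part of $\hat g_{a,l}(w)$ is $\int\Delta_l(w,\cdot)\,dN_a$. The $N_a$ are independent centred random signed measures, and $E(\int h\,dN_a)^2\le C\|h\|_2^2/T$ by (3).

Expand $\hat\phi_x(z)$ according to the set $I$ of windows in which the centred part is taken. The term for $I\neq\emptyset$ is the integral of a function $H$ against $\prod_{a\in I}N_a$. Applying the last inequality once for each $a\in I$ bounds its second moment by $CT^{-|I|}\|H\|_2^2$.

By (4), $|H|\le C2^{-\beta(|x|-x_I)}\prod_iH_i$, with one factor for each position and with distinct factors depending on distinct variables. For a lag $i$,

$$H_i=\prod_{a\in I:\,i\in W_a}\Lambda_{x_a}(z_i-w_i^a).$$

The squared $L^2$ norms of these factors have product at most $C2^{dx_I}$. For a free position, $H_i$ is the same expression with $z_i$ replaced by $y_i$ and integrated over $y_i\in[0,1]$. Then $\|H_i\|_1\le C$ and $\|H_i\|_\infty\le C2^{\sum x_a-\max x_a}$, where the sum and maximum are over the same windows. Consequently

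$$\|H\|_2^2\le C2^{-2\beta|x|+\gamma x_I+\Sigma_I},$$

which proves the lemma. ∎

Since $\rho$ is the distance to a set of $3^n$ points, $\sum_j2^{-c\rho(j)}$ is bounded uniformly in $J$ for each $c>0$. By (6), the variance of $\tilde\phi_\Gamma$ is thus at most $C2^{dJ}/T=C2^{-2\beta J}$. It remains to show that each $j\notin\Gamma$ contributes at most $C2^{-\beta J-c\rho}$ to the root mean square error, where $\rho=\rho(j)$.

*Pairs that are not critical.* These have $l=|x|>J+\eta\rho$, so $\delta\le(d+1)(l-J)$. By (5) and Lemma 1, omitting them costs at most

$$C\sum_{l>J+\eta\rho}(1+l-J)^C2^{-\beta l}\le C2^{-\beta J-\beta\eta\rho/2}.$$

*Critical pairs.* Take $(d+1)\eta\le1/2$. The definitions and the inequality $\rho\le|x|$ give

$$\delta\le(d+1)\eta\rho\le\rho/2,\qquad\big||x|-J\big|\le\eta\rho,\qquad\rho\le2J. \tag{7}$$

In particular there are finitely many critical pairs, and at most $C(1+\rho)^C$ for our $j$. If the lag $i$ attains $\rho$, then $a^*=a(i)$ satisfies

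$$\operatorname{dist}(x_{a^*},\{0,J/2,J\})\ge\rho/2. \tag{8}$$

Fix $I\ne\emptyset$ and put $I'=I\cap A$. Only neighbours in $I'$ overlap, in at most $s\le2\gamma$ positions. The sum of $\min(x_a,x_{a'})$ over neighbouring pairs is at most $x_{I'}-\max_{I'}x_a$: fix a maximizer and charge each pair to its member farther from it. The levels outside $A$ are at most $\delta$. Hence

$$\gamma(x_I-|I|J)+\Sigma_I\le\gamma B+C_1\eta\rho,\qquad B=3x_{I'}-2\max_{I'}x_a-|I|J,$$

with $C_1$ independent of $\eta$. We check that $B\le-\rho/3+3\eta\rho$, using (7) and (8).

- If $I'$ is empty, then $B\le-J\le-\rho/2$.
- If $l=|I'|\ge3$, then $B\le(3-2/l)(J+\eta\rho)-lJ\le-2J/3+3\eta\rho$.
- If $|I'|\in\{1,2\}$ and $a^*\notin I'$, then $x_{I'}-J\le\eta\rho-\rho/2$ and $B\le|I'|(x_{I'}-J)$.
- If $I'=\{a^*\}$, then $B\le x_{a^*}-J\le-\rho/2$.
- If $|I'|=2$ and $a^*\in I'$, let $u=J-x_{I'}\ge-\eta\rho$, and let $v\ge0$ be the difference of the two levels. Then $B\le-2u-v$. Moreover $\rho\le2|x_{a^*}-J/2|\le u+v+2\eta\rho$, so $B\le-\rho+3\eta\rho$.

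We also have $2^{-2\beta|x|}\le2^{-2\beta J+2\beta\eta\rho}$ and $T^{-c}\le2^{-c\gamma\rho/2}$. For small enough $\eta$, Lemma 2 therefore bounds the root mean square error of $\hat\phi_x(z)$ by $C2^{-\beta J-c\rho}$, uniformly in $z$. By Minkowski's inequality the same bound holds for $D_j\hat\phi_x(\zeta)$. Summing over the at most $C(1+\rho)^C$ values of $x$ finishes the proof. ∎

### Proof of Proposition 2

For (b), let $W^1,\dots,W^\mu$ be the given windows in increasing order. For (a), put $\mu=1$ and let $W^1$ be the first full window. We construct chains that depend on a sign $\theta=\pm1$, which moves both risk measures but cannot be reliably detected.

**Step 1: the chains.** Let $u$ be the first free position of $W^1$, and let $0=u_0<\dots<u_q=u$ be all the free positions up to $u$.

No run of $k$ lags precedes $u$. Indeed, such a run would end at $\tau_n$. In case (b) we have $u<\tau_n$. In case (a) the window starting at the free position $\tau_n-k$ would be full, so $u\le\tau_n-k$. Therefore $u_{l+1}-u_l\le k$ for every $l<q$.

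Choose disjoint closed intervals in $(0,1)$, of a common small length, grouped in pairs of a *plus* and a *minus* interval.

- There is one pair for each distinct value among the $\zeta_i$, with the plus interval centred at that value.
- There is one pair, called *colour $i$*, for each free position $i$. The plus interval $O$ of colour $0$ lies below $p$. All other colour intervals lie above $p$.

Let $\iota$ exchange the intervals of each pair by translation and fix all other points. The words odd and even refer to $\iota$.

Fix a smooth $b$ with values in $[0,1]$, support in $(-1,1)$, and $b=1$ on $[-1/2,1/2]$. Let $e_i$ be the odd extension of $b$ rescaled to the plus interval of colour $i$. Let $B_{r,j}$ be the product, over $i\in S\cap W^r$, of the odd extensions of $b(2^j(y_i-\zeta_i))$.

The transition density will be $g=1+(\text{sum of terms})$. Each term is written in the variables of one window, and is then regarded as a function of $k+1$ variables. With a small constant $\kappa>0$, the first terms are the *connectors*

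$$\kappa\,e_{u_l}(y_{u_l})\,e_{u_{l+1}}(y_{u_{l+1}})\quad\text{on }W_{u_l},\qquad0\le l<q.$$

In case (a), let $J$ be the least integer with $2^{\gamma J}\ge T$. The only other term is

$$h_1=\theta\kappa2^{-\beta J}e_u(y_u)B_{1,J}\quad\text{on }W^1.$$

In case (b), let $J$ be the least integer with $2^{\gamma J}\ge T\log T$. The *links* $U_r=W^r\cap W^{r+1}$, $1\le r<\mu$, are disjoint sets of free positions, whose smallest size $s_0$ exceeds $\mu\gamma$. Choose $\alpha<1/\mu$ with $\alpha(s_0/\gamma+\mu)>2$. Put $J_0=\lceil\alpha J\rceil$ and $N=2^{s_0J_0}$. Then

$$N\ge T^{1+c},\qquad T^2N^{-1}2^{-\gamma\mu J_0}\to0. \tag{9}$$

For each link $U_r$, divide the product of the plus intervals of its colours into $N_r=2^{|U_r|J_0}\ge N$ equal cubes, called *cells*. For a cell $\omega$, let $b_\omega$ be the product of copies of $b$ rescaled to $\omega$, extended to be odd in each variable.

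Under the prior, every cell carries its own vector $\lambda_\omega$ of independent fair signs, indexed by the integers modulo $2\mu J+1$. Define

$$G_{1,j}(\omega')=\lambda_{\omega'}(j),\qquad G_{\mu,j}(\omega)=\lambda_\omega(J-j),$$

$$G_{r,j}(\omega,\omega')=\operatorname{sgn}\sum_l\lambda_\omega(l)\lambda_{\omega'}(l+j)\quad(1<r<\mu),$$

where $\omega$ is a cell of $U_{r-1}$ and $\omega'$ is a cell of $U_r$. The term on $W^r$ is

$$h_r=\kappa\sum_{j=J_0}^J2^{-\beta j}B_{r,j}\sum_{\omega,\omega'}G_{r,j}(\omega,\omega')\,b_\omega(y_{U_{r-1}})\,b_{\omega'}(y_{U_r}).$$

The missing link is omitted for $r=1$ and $r=\mu$, and $h_1$ has the additional factor $\theta e_u(y_u)$.

Every term is odd in its first argument, so $g$ integrates to one in that argument. The $j$th summand of $h_r$ has derivatives of order $l$ bounded by $C\kappa2^{(l-\beta)j}$. For noninteger $\beta$, splitting the sum where $2^{-j}$ equals the distance between the two points gives $\|h_r\|_\beta\le C\kappa$.

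For integer $\beta$, consider derivatives of order $\beta$. Contributions with all derivatives on $B_{r,j}$ have disjoint supports for different $j$, because $b=1$ on $[-1/2,1/2]$. The others are bounded by $C\kappa2^{J_0-j}$, which is summable. Thus Assumption 1 holds for small $\kappa$, whatever the signs.

**Step 2: the risk measures.** The density of $(Y_t,Z_t)$ at $(y_0,\zeta)$ is obtained from $\prod_{a=0}^{2K}g(y_a,\dots,y_{a+k})$ by setting $y_S=\zeta$ and integrating all other variables except $y_0$. The last $k$ variables are integrated against $\pi$. Expand the product. Each summand is a product of shifted terms, which we group by their shift. Consider a summand with a nonzero integral.

Colour factors vanish at the lags. The supports being disjoint, all factors at a position carrying a colour have that same colour, and hence the same shift. In a group with shift at most $K$, applying $\iota$ shows that every such position other than $0$ must carry an even number of odd factors.

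The last position of $U_r$ then forces $h_r$ and $h_{r+1}$ to occur together. The product $h_1\cdots h_\mu$ is odd at $u$ and at no other colour. The group can therefore be viewed as a nonempty set of edges of the path $u_0,u_1,\dots,u_q,*$, whose last edge stands for $h_1\cdots h_\mu$. Some $u_l$ has odd degree, and it must be shifted to position $0$. Hence there is at most one such group, and its shift is at most zero. If the colour at position $0$ is $0$, its shift is zero and it contains every term.

There is no group with shift greater than $K$. Otherwise the smallest first argument among the terms of these groups would occur in no other factor, and the integral would vanish.

The density is therefore $1+\psi e_0(y_0)$ plus an odd function supported in the other colours. Here $\psi e_0$ is the integral of the unshifted product of all the terms, and $\psi\to0$ uniformly. This density has total mass one in $y_0$, so it is the conditional density. For large $T$,

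$$Q=p-\psi\int_Oe_0,\qquad m=-\frac1p\Big(\frac{Q^2}2+\psi\int_Oye_0(y)\,dy\Big).$$

Both have a nonzero derivative at $\psi=0$, since $\int_O(p-y)e_0(y)\,dy>0$.

In case (a), $\theta\psi\ge c2^{-\beta J}$. In case (b),

$$\theta\psi=\sum_{j_1,\dots,j_\mu}2^{-\beta(j_1+\dots+j_\mu)}\sum_{\omega_1,\dots,\omega_{\mu-1}}w(\omega_1,\dots,\omega_{\mu-1})\prod_rG_{r,j_r},$$

with deterministic weights satisfying $0\le w\le C/\prod_rN_r$ and $\sum w\ge c$.

Let $\epsilon\asymp J^{-1/2}$ be the correlation between one of $2\mu J+1$ fair signs and their majority. For $1<r<\mu$, averaging $\lambda_\omega(l)G_{r,j}(\omega,\omega')$ over $\lambda_\omega$ gives $\epsilon\lambda_{\omega'}(l+j)$. Doing this link by link yields

$$E\prod_rG_{r,j_r}=\epsilon^{\mu-2}1\{j_1+\dots+j_\mu=J\}. \tag{10}$$

Since $\alpha<1/\mu$, the number of such tuples has order $J^{\mu-1}$. Thus $E\,\theta\psi\ge cJ^{\mu/2}2^{-\beta J}$.

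Changing the signs of one cell of $U_r$ changes $\psi$ by at most $C/N_r$. By the Efron–Stein inequality and (9), $\operatorname{Var}\psi\le C/N=o(2^{-2\beta J})$. With prior probability tending to one,

$$\theta\psi\ge cJ^{\mu/2}2^{-\beta J}. \tag{11}$$

**Step 3: a simpler experiment.** If $Y_t$ is in a minus interval, put $V_t=\iota Y_t$ and $\sigma_t=-1$. Otherwise put $V_t=Y_t$ and $\sigma_t=1$.

The first arguments of different terms are supported in different pairs of intervals, so $V_t$ selects at most one term. Let $\chi_t$ be the product of the signs $\sigma$ over the arguments in which this term is odd. Put $\chi_t=\sigma_t$ if no term is selected. In both cases $\chi_t$ contains the factor $\sigma_t$, and

$$g(Y_t,\dots,Y_{t-k})=1+A_t\chi_t,\qquad A_t=g(V_t,\dots,V_{t-k})-1.$$

It follows that the $V_t$ are i.i.d., with a fixed density bounded by $2$. Given the parameters and the sequence $V$, the $\chi_t$ at dates where $V_t$ lies in a plus interval are independent signs with means $A_t$.

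After $k$ consecutive values outside all the intervals, $Y$ can be recovered recursively from $V$ and $\chi$. Such a run occurs in $[-T,0]$ with probability tending to one. It thus suffices to compare the laws of $(V,(\chi_t)_{|t|\le T})$ under $\theta=1$ and $\theta=-1$, averaged over the prior. Their squared Hellinger distance $H^2$ is the expectation of the one conditional on $V$, and it is subadditive over independent components.

In case (a), only dates selecting $h_1$ contribute. Each contributes at most $CA_t^2$, so $H^2\le C\kappa^2T2^{-\gamma J}\le C\kappa^2$.

**Step 4: the distance in case (b).** The *copy* at date $t$ reads position $i$ from $V_{t-i}$. A date has *type $r$* if it selects $h_r$; it then belongs to the copy that places it at the first position of $W^r$. Only $O(T)$ copies are involved. In a given copy, let $\mathcal R_r=\max_{i\in S\cap W^r}|V_{t-i}-\zeta_i|$. These variables are independent, and $P[\mathcal R_r\le v]\le(4v)^d$. At a date of type $r$ in that copy,

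$$|A|\le C\kappa2^{-\beta J_0}1\{\mathcal R_r\le2^{-J_0}\}. \tag{12}$$

Join two copies if their readings of some link fall in the same cell. Different connected components use different cells, so their signs $\chi$ are independent given $V$ under either mixture. The signs at all other dates are independent of these and do not involve $\theta$.

Consider a given tree on $l$ copies, with a link specified for each edge. The probability that all its edges are present is at most $N^{-(l-1)}$. Indeed, distinct readings that overlap would give one observation two colours. Otherwise the readings are independent, each cell has probability at most $1/N$, and we can remove the leaves one at a time. By (9), there is a constant $l_0$ such that, with probability tending to one, no component has more than $l_0$ copies. We work on this event.

Relative to fair signs, the density of the signs in a component is

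$$\sum_{\mathcal D}\Big(E_\lambda\prod_{t\in\mathcal D}A_t\Big)\prod_{t\in\mathcal D}\chi_t,$$

where $\mathcal D$ runs over the subsets of its dates. By (12) it is bounded below by a constant.

Negating all the $\lambda_\omega$ of link $U_r$ negates $h_r$ and $h_{r+1}$. A coefficient therefore vanishes unless the numbers of dates of the $\mu$ types in $\mathcal D$ all have the same parity. It depends on $\theta$ only if that parity is odd, which requires every type to be present.

*Components with one copy.* By (10), the only coefficient that depends on $\theta$ has absolute value at most

$$\kappa^\mu\epsilon^{\mu-2}2^{-\beta J}\sum_{j_1+\dots+j_\mu=J}\ \prod_r1\{\mathcal R_r\le2^{-j_r}\}.$$

The second moment of the last sum is at most

$$C\sum_{j,j'}2^{-d\sum_r\max(j_r,j_r')}=C2^{-dJ}\sum_{j,j'}2^{-d\sum_r|j_r-j_r'|/2}\le CJ^{\mu-1}2^{-dJ}.$$

These components contribute at most $C\kappa^2TJ2^{-\gamma J}\le C\kappa^2$ to $H^2$.

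*Components with $2\le l\le l_0$ copies.* By (12), each contributes at most $C2^{-2\beta\mu J_0}$. It contributes nothing unless, for every $r$, one of its copies has $\mathcal R_r\le2^{-J_0}$. We count spanning trees with this property.

If the copies are all more than $K$ dates apart, these $\mu$ events and the edges involve different observations. The expected number of such trees is at most $CT^lN^{-(l-1)}2^{-d\mu J_0}$. The expected number of trees with two copies within $K$ dates is at most $C(T/N)^{l-1}$. The total contribution is therefore at most

$$C(T/N)\big(T2^{-\gamma\mu J_0}+1\big),$$

which tends to zero by (9).

**Conclusion.** In both cases $H^2\le C\kappa^2+o(1)$, with $C$ independent of $\kappa$. Fix $\kappa$ so small that the two mixture laws of the sample are eventually within $1/2$ in total variation. Every test of $\theta$ then has error probabilities summing to at least $1/2$.

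Apply this to the test that compares an estimator with the value of its target at $\psi=0$. By Step 2, the risk is at least $c2^{-\beta J}$ in case (a). By (11), it is at least $cJ^{\mu/2}2^{-\beta J}$ in case (b). The respective definitions of $J$ give the stated bounds. ∎

## REFERENCES

- Bickel P. and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates", *Sankhyā A*, **50**, 381-393.
- Birgé L. and P. Massart (1995): "Estimation of Integral Functionals of a Density", *Annals of Statistics*, **23**, 11-29.
- Bos T. and J. Schmidt-Hieber (2024): "A Supervised Deep Learning Method for Nonparametric Density Estimation", *Electronic Journal of Statistics*, **18**.
- Cai Z. and X. Wang (2008): "Nonparametric Estimation of Conditional VaR and Expected Shortfall", *Journal of Econometrics*, **147**, 120-130.
- Chen R., L. Yang and C. Hafner (2004): "Nonparametric Multistep-Ahead Prediction in Time Series Analysis", *Journal of the Royal Statistical Society B*, **66**, 669-686.
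- Doukhan P. (1994): "Mixing: Properties and Examples", Springer-Verlag, New York.
- Hörmander L. (1976): "The Boundary Problems of Physical Geodesy", *Archive for Rational Mechanics and Analysis*, **62**, 1-52.
- Kato K. (2012): "Weighted Nadaraya-Watson Estimation of Conditional Expected Shortfall", *Journal of Financial Econometrics*, **10**, 265-291.
- Kennedy E., S. Balakrishnan, J. Robins and L. Wasserman (2024): "Minimax Rates for Heterogeneous Causal Effect Estimation", *Annals of Statistics*, **52**, 793-816.
- Kerkyacharian G. and D. Picard (1996): "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets", *Annals of Statistics*, **24**, 485-507.
- Neumann M. (2000): "Multivariate Wavelet Thresholding in Anisotropic Function Spaces", *Statistica Sinica*, **10**, 399-431.
- Robins J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric Minimax Rates", *Electronic Journal of Statistics*, **3**, 1305-1321.
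- Scaillet O. (2004): "Nonparametric Estimation of Conditional Expected Shortfall", HEC Genève and FAME, version of May 2004.
- Smolyak S. (1963): "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions", *Soviet Mathematics Doklady*, **4**, 240-243.
- Vandermeulen R., W.M. Tai and B. Aragam (2024): "Dimension-Independent Rates for Structured Neural Density Estimation", preprint.
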